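# A NEARLY QUADRATIC LOWER BOUND FOR ESTIMATING A SINGLE-INDEX ORIENTATION FROM $d$ LAGS OF A $d$-DEPENDENT SERIES

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictive density of a time series given $d$ lags can be approximated by conditioning on one linear combination of them, chosen by the Kullback-Leibler criterion. We ask how long the series must be for this orientation to be learnt. We consider stationary $\ell$-dependent series, made of a bounded signal and standard Gaussian noise, whose periodogram ordinates have exponential tails of scale $\Lambda$. Let $\ell=d$ be large. For every $\delta>0$, with $\Lambda$ a suitable power of $\log d$, no estimator reaches a fixed small error throughout this class from $d^{2-\delta}$ observations. The best linear predictor needs only $d$ times a power of $\log d$. More generally, when $\Lambda$ grows faster than every power of $\log\min(d,\ell)$ and more slowly than every power of $\min(d,\ell)$, the necessary and sufficient sample size is $\ell\min(d,\ell)^{1+o(1)}$. The hard series are built from locally decodable codes.

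## 1 Introduction

Density forecasts are needed whenever the spread or shape of a future observation matters as well as its mean. With many explanatory variables, a common way to make them tractable is to replace the law of $Y$ given $X\in\mathbb R^d$ by its law given an index $\theta^TX$ (Hall and Yao 2005, Yin and Cook 2005, Fan et al 2009). Rosemarin (2012) chooses $\theta$ by the Kullback-Leibler (K-L) criterion, allows strong mixing data, and proposes the method for high-dimensional time series in which $X$ holds $d$ lags. His theory keeps $d$ fixed. In this paper we ask how large $d$ can be, whatever estimator is used.

If the series forgets its past after $\ell\ge d$ steps, it contains about $n/\ell$ independent windows. The blocking method then suggests that about $\ell d$ observations suffice (Yu 1994, McDonald, Shalizi and Schervish 2017). The closest lower bounds we know are those of Nagaraj et al (2020). They show that least squares regression with Markovian data must in general lose a factor of the mixing time, but they do not require the covariates to be lags of one series. For correctly specified models satisfying a hypercontractivity condition, Ziemann and Tu (2022) confine the cost of dependence to a burn-in period.

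For lags there is good reason to expect much less than $\ell d$. Unless the series has hidden periodicities, the window keeps moving, and one stretch of length $\ell$ explores many directions. Indeed, under a tail condition on the periodogram, of order $\log\ell$ stretches suffice to fit a linear autoregression of any order. Our work shows that the single-index problem behaves differently, in two respects.

First, under the same condition, with a polylogarithmic tail scale, it needs nearly $d$ stretches. This remains so when the single-index approximation is almost exact. In our examples the best index retains nearly all the predictive information in the infinite past, while the estimated index retains nearly none. Thus, for $\ell=d$, no guarantee that is uniform over our class extends to $d=n^{1/2+\delta}$, although linear prediction is possible up to $d=n^{1-\delta}$.

Second, the blocking bound stops being sharp once $d$ exceeds $\ell$. Further lags cost nothing, and the sample size stays near $\ell^2$.

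The examples use locally decodable codes, in which any message bit can be recovered from a few symbols of the codeword (Katz and Trevisan 2000, Yekhanin 2012). The orientation stores a codeword, the lag window selects a few symbols, and the link function decodes their sum. The codes themselves are known. Briët, Dvir and Gopi (2019) related such codes to slow uniform convergence of averages of smooth functions on the hypercube. Briët and Labib (2021) and Briët and Green (2022) used related constructions to prescribe the values of averages over shifts, the latter by means of digit expansions. We borrow these ideas. Our contribution is the reduction from codes to bounded stationary signals with a controlled periodogram, and the resulting bound for all estimators.

Section 2 describes the problem and two estimators. Section 3 gives the assumptions and results, and Section 4 constructs the hard series. Appendix A proves the theorems, using lemmas that are proved in Appendix B.

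## 2 Model and Estimation

Let $\{Z_t\}_{t\in\mathbb Z}$ be strictly stationary, and put $Y=Z_0$ and $X=(Z_{-1},\dots,Z_{-d})^T$. Let $\Theta_d$ be the unit sphere of $\mathbb R^d$. In terms of mutual information, the K-L criterion is

$$E\log f_{Y|X}(Y|X)-E\log f_{Y|\theta^TX}(Y|\theta^TX)=I(Y;X)-I(\theta),\qquad I(\theta)=I(Y;\theta^TX).$$

Write

$$I_d=\sup_{\theta\in\Theta_d}I(\theta),\qquad I_{\rm past}=I(Z_0;Z_{-1},Z_{-2},\dots),$$

so that $I_d\le I_{\rm past}$.

An estimator $\hat\theta$ is a measurable, possibly randomised, function of $Z_1,\dots,Z_n$ with values in $\Theta_d$. Its error is $I_d-I(\hat\theta)$. Every forecast density of the form $\hat f(y|\hat\theta^Tx)$ exceeds the K-L risk of the best single-index approximation by at least this amount. Since error is measured by the criterion itself, we impose no uniqueness or curvature condition on the maximiser. We also use no trimming.

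The upper bounds use two estimators, with tuning constants $\ell\in\mathbb N$, $\Lambda\ge1$ and $\epsilon\in(0,1)$. The first maximises a likelihood over a finite sieve. Let $\phi$ be the standard normal density, and let $\mathcal G$ be the set of functions $g$ such that, for all values of the arguments,

$$\int e^{g(y,u)}\phi(y)\,dy\le1,\qquad |g(y,u)|\le1+|y|,$$

$$|g(y,u)-g(y',u)|\le|y-y'|,\qquad |g(y,u)-g(y,u')|\le\epsilon^{-1}(1+|y|)|u-u'|.$$

Put $K=\lceil\Lambda\epsilon^{-4}\rceil$, $k=\min(d,K\ell)$ and $\rho=\Lambda^{1/2}/\epsilon$. Let $\Theta'\subset\Theta_k$ be a smallest $\epsilon^2\Lambda^{-1/2}$-net. Let $\mathcal G'\subset\mathcal G$ be a smallest $\epsilon$-net for the supremum norm on $[-\rho,\rho]^2$. Define $(\tilde\theta,\tilde g)$ as a maximiser over $\Theta'\times\mathcal G'$ of

$$\sum_t g\Big(Z_t,\sum_{j=1}^k\theta_jZ_{t-j}\Big),\tag{1}$$

where $t\le n$ runs over the positive multiples of $k+\ell+1$. The remaining $d-k$ coordinates of $\tilde\theta$ are zero.

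The second estimator is a linear predictor. The periodogram of $z_1,\dots,z_j$ is

$$\Pi_j(\lambda)=j^{-1}\Big|\sum_{t=1}^jz_te^{\mathrm it\lambda}\Big|^2.$$

Cut the sample into blocks of length $3\ell$. Compute $2\Pi_{2\ell}-\Pi_\ell$ from the start of each block, and let $\hat s$ be the average over blocks. Let $\tilde\beta\in\mathbb R^d$ minimise

$$\int_0^{2\pi}\Big|1-\sum_{j=1}^d\beta_je^{\mathrm ij\lambda}\Big|^2\max\{\hat s(\lambda),1\}\,d\lambda .$$

## 3 Asymptotic Results

Let $\mathcal P(\ell,\Lambda)$ be the class of series that satisfy the following assumptions.

**(A1)** $Z_t=S_t+\xi_t$, where $\{S_t\}$ is strictly stationary with $|S_t|\le1$, and the $\xi_t$ are i.i.d. $N(0,1)$ and independent of $\{S_t\}$.

**(A2)** $\{S_t\}_{t\le0}$ and $\{S_t\}_{t>\ell}$ are independent.

**(A3)** For all $j\ge1$ and all $\lambda$, the periodogram of $S_1,\dots,S_j$ satisfies $E\exp\{\Pi_j(\lambda)/\Lambda\}\le2$.

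By (A1), the density of $(Y,\theta^TX)$ is positive, and each of its derivatives is bounded uniformly in $\theta$ and $d$. Lack of smoothness is therefore not the source of the lower bound. By (A2), the mixing coefficients of the series vanish beyond lag $\ell$. Condition (A3) excludes hidden periodicities. It holds with an absolute constant $\Lambda$ for any centred i.i.d. signal bounded by one.

Throughout, $d_*=\min(d,\ell)$. The main result is the following.

**Theorem 1** *Fix $\gamma,\delta\in(0,1)$. There are positive constants $\kappa_\gamma$, $\Lambda_\gamma$ and $d_0(\gamma,\delta)$, and an absolute constant $c>0$, with the following property. Suppose that $d_*\ge d_0$ and that either*

*(a) $\Lambda\ge(\log d_*)^{13/\delta}$ and $n\le\ell\,d_*^{1-\delta}$, or*

*(b) $\Lambda\ge\Lambda_\gamma$ and $n\le\ell\exp\{c(\log\log d_*)^2/\log\log\log d_*\}$.*

*Then for every estimator $\hat\theta$ there is a series in $\mathcal P(\ell,\Lambda)$ for which*

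$$I_{\rm past}\ge\kappa_\gamma,\qquad I_d\ge(1-\gamma)I_{\rm past},\qquad E\,I(\hat\theta)\le\gamma I_{\rm past}.\tag{2}$$

The information that is missed does not shrink as $d$ grows. The next theorem shows that the exponent in (a) cannot be raised above one.

**Theorem 2** *For every $\epsilon\in(0,1)$ there is $C_\epsilon$ such that, if $n\ge C_\epsilon\Lambda^3\ell d_*$, then $I_d-E\,I(\tilde\theta)\le30\epsilon$ for every series in $\mathcal P(\ell,\Lambda)$.*

Let $n_\epsilon(d,\ell,\Lambda)$ be the least $n$ at which some estimator has expected error at most $\epsilon$ throughout $\mathcal P(\ell,\Lambda)$. Fix $\epsilon<\min(1,\kappa_{1/3}/3)$. Theorems 1 and 2 give, as $d_*\to\infty$,

$$n_\epsilon(d,\ell,\Lambda)=\ell\,d_*^{1+o(1)}\qquad\text{whenever}\qquad\frac{\log\Lambda}{\log\log d_*}\to\infty,\quad\frac{\log\Lambda}{\log d_*}\to0.\tag{3}$$

For comparison, let $R(\beta)=E(Y-\beta^TX)^2$. The last theorem follows from standard spectral estimation. It is included to place linear prediction in exactly the same class.

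**Theorem 3** *There is an absolute constant $C$ such that, if $\epsilon\in(0,1)$ and $n\ge C\epsilon^{-2}\Lambda^2\ell\log(2\ell)$, then for every $d$ and every series in $\mathcal P(\ell,\Lambda)$,*

$$E\log\{R(\tilde\beta)/\min_\beta R(\beta)\}\le\epsilon .$$

For $\ell=d$ and $\Lambda$ as in (3), the orientation needs $d^{2+o(1)}$ observations and the linear predictor at most $d^{1+o(1)}$. For a large fixed $\Lambda$, Theorem 1(b) shows that the ratio of the two sample sizes still exceeds every power of $\log d$. We do not determine the exponent for fixed $\Lambda$.

Theorem 1 concerns the orientation and the forecasts built on it. It makes no claim about forecasts that use nonlinear summaries of the past, such as a recent sample variance.

## 4 Construction and Examples

A *$(q,r,m)$ line code* consists of a modulus $2\le p\le2q$, directions $v_1,\dots,v_m\in\mathbb Z_q^r$, and functions $c_\sigma:\mathbb Z_q^r\to\{1,\dots,p\}$ indexed by $\sigma\in\{-1,1\}^m$. We require that, for all $\sigma$, $b$ and $z$,

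$$p\ \text{ divides }\ \sum_{s=0}^{q-1}c_\sigma(z+sv_b)\quad\Longleftrightarrow\quad\sigma_b=-1.\tag{4}$$

Since (4) holds at every base point $z$, a moving window can read the same bit at almost every time. Both examples below are known constructions.

**Example 1 (Reed-Muller codes).** Let $p=q$ be prime and $r\ge2$. Index the bits by the non-negative integer vectors $b=(b_1,\dots,b_{r-1})$ with $\sum_ib_i\le q-1$. Then

$$m=\binom{q+r-2}{r-1}\ge(q/r)^{r-1}.$$

Over $\mathbb F_q$, the polynomial $\prod_i\binom{z_i}{b_i}$ equals one at $b$, and vanishes at $b'$ unless $b'\ge b$ in every coordinate. By triangularity, some polynomial of degree at most $q-1$ equals $(1+\sigma_b)/2$ at every $b$. Let $c_\sigma$ be its homogenisation to degree $q-1$, with the new variable placed first, and put $v_b=(1,b)$.

The coefficient of $s^{q-1}$ in $c_\sigma(z+sv_b)$ is $c_\sigma(v_b)$. Also, $\sum_{s\in\mathbb F_q}s^j$ is $0$ for $0\le j<q-1$ and $-1$ for $j=q-1$. The sum in (4) is therefore $-(1+\sigma_b)/2$ modulo $q$. Representing residues by $1,\dots,q$ gives a line code.

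**Example 2 (matching vector codes).** Grolmusz (2000) proved that, for an absolute $c_1>0$ and all large $r$, there are

$$m\ge\exp\{c_1(\log r)^2/\log\log r\}$$

subsets of $\{1,\dots,r\}$ whose sizes are divisible by 6 and whose pairwise intersection sizes are not. Let $v_b\in\mathbb Z_6^r$ be their indicator vectors. As in Efremenko (2012) and Yekhanin (2012), put $q=6$, $p=7$ and

$$c_\sigma(z)=\sum_{b:\sigma_b=1}3^{\langle v_b,z\rangle}\pmod 7 .$$

The residue 3 has order 6 modulo 7. Summing along a line in direction $v_b$ therefore removes every term with index other than $b$. What remains is $6\cdot3^{\langle v_b,z\rangle}\mathbf 1\{\sigma_b=1\}$, so (4) holds.

We now turn a line code into a time series. Fix an integer $L\ge2$, which will depend only on $\gamma$. Let $M$ be a power of two with $Lqr\le M\le2Lqr$, and put

$$\eta=1/L,\qquad N=M^r,\qquad W=4L^9q^4,\qquad D=WLN,\qquad H=LD.$$

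Assume that $d\ge D$ and $\ell\ge2H$. Put $T=H\lfloor\ell/(2H)\rfloor$, so that $\ell/4\le T\le\ell/2$.

**Step 1. Placing the code on a cycle.** Identify $x\in\mathbb Z_N$ with its $r$ digits in base $M$. Let $\bar c_\sigma(x)$ be the value of $c_\sigma$ at these digits reduced modulo $q$. Let $o_{b,s}$ be the integer whose digits are the coordinates of $sv_b$, taken in $\{0,\dots,q-1\}$. Define the positive integer

$$F_{\sigma,b}(x)=\sum_{s=0}^{q-1}\bar c_\sigma(x+o_{b,s}).$$

Call $x$ *regular* if all its digits are at most $M-q$. The fraction of irregular $x$ is at most $rq/M\le\eta$. Adding $o_{b,s}$ to a regular $x$ produces no carry. Hence, by (4),

$$p\text{ divides }F_{\sigma,b}(x)\iff\sigma_b=-1\qquad(x\text{ regular}).\tag{5}$$

**Step 2. Bounded waveforms.** The Golay-Rudin-Shapiro sequences (Golay 1951, Rudin 1959) are defined by concatenation:

$$P_0=Q_0=(1),\qquad P_{i+1}=(P_i,Q_i),\qquad Q_{i+1}=(P_i,-Q_i).$$

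Let $P$ and $Q$ be the pair of length $N$, extended periodically. Define

$$w_b(Lx)=\frac1q\sum_{s=0}^{q-1}P(x-o_{b,s}),\qquad w_b(Lx+1)=\frac1q\sum_{s=0}^{q-1}Q(x-o_{b,s}),$$

and let $w_b$ vanish at all other integers. Then $|w_b|\le1$, the period of $w_b$ divides $LN$, and $w_b$ does not depend on $\sigma$.

**Step 3. The series.** Mark each integer independently with probability $1/T$. If $\tau$ is marked and $\tau+1,\dots,\tau+T-1$ are not, call $[\tau,\tau+T)$ an *episode*. Episodes are disjoint. Divide each into *segments* of length $H$.

Attach to every integer $\tau$, independently, a uniform label in $\{1,\dots,m\}$ and $T/H$ fair signs. If $t$ lies in the $i$th segment of an episode with start $\tau$ and label $b$, put

$$B_t=\pm w_b(t-\tau),\qquad\chi_t=\sigma_b,$$

using the $i$th sign attached to $\tau$. Outside episodes put $B_t=\chi_t=0$.

Finally, take independent fair signs $e_t$ and independent uniform variables $V_t$ on $[0,1]$. Set

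$$\zeta_t=e_t\mathbf 1\{V_t\le(1+\eta\chi_t)/2\},\qquad S_t=\eta^2B_t+\zeta_t/2,\qquad Z_t=S_t+\xi_t.\tag{6}$$

During an episode, a faint waveform thus announces the label $b$, and the bit $\sigma_b$ raises or lowers the volatility. A good orientation must convert most labels into their bits, whereas one episode reveals only one bit.

Let $\mathcal H$ be the sigma-field generated by the marks, labels and segment signs. Given $\mathcal H$, the $Z_t$ are independent. Time 0 lies in an episode with probability

$$\pi_0=(1-1/T)^{T-1}\in[1/e,1/2].$$

Given this event, the label is uniform and $-\tau$ is independently uniform on $\{0,\dots,T-1\}$. We also use (6) with $\sigma=0$ as a reference series.

## 5 Appendix A - Proofs of the Theorems

**Proof of Theorem 1.** Put $\Lambda_0=2000W$ and $A=8000L^{11}$. We first show that, if $L$ is large enough in terms of $\gamma$, the conclusion holds whenever there is a $(q,r,m)$ line code with

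$$\min(\Lambda,m)\ge Aq^4,\qquad d_*\ge Aq^4(Aqr)^r,\qquad n\le\ell m/A.\tag{7}$$

These conditions imply $d_*\ge2H$, $\Lambda\ge\Lambda_0$, $m\ge L^2\Lambda_0$ and $n\le\eta\ell m$. By Lemma 5, every series (6) is then in $\mathcal P(\ell,\Lambda)$. All $O(\cdot)$ constants in this proof are absolute.

*(i) A good orientation exists.* Fix $\sigma$, take $\theta_\sigma$ and $\Delta\ge L$ from Lemma 6, and put $U=\theta_\sigma^TX$. Round $U/\Delta$ to the nearest integer. Set $\hat\chi=0$ if the result is zero, $\hat\chi=-1$ if it is a non-zero multiple of $p$, and $\hat\chi=1$ otherwise.

By Lemma 6 and (5), $\hat\chi=\chi_0$ unless one of the following events occurs.

- The noise $\sum_j\theta_{\sigma,j}(\xi_{-j}+\zeta_{-j}/2)$ has modulus at least $\Delta/2$. It is centred with variance at most $5/4$, so this has probability at most $5\eta^2$.
- Time 0 is in an episode, but $[-D,0]$ is not contained in one segment. This has probability at most $D/H=\eta$.
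- Time 0 is in an episode with start $\tau=Lx+j$, $0\le j<L$, and either $j=L-1$ or $x\bmod N$ is irregular. As $\tau$ is uniform modulo $LN$, this has probability at most $2\eta$.
- Time 0 is in no episode, but an episode ends in $[-D,-1]$. This has probability at most $D/T\le\eta$.

Hence $E\operatorname{Var}(\chi_0|U)\le E(\hat\chi-\chi_0)^2\le36\eta$. Lemma 7, applied to $U$ and to the whole past, gives

$$\mu\eta^2\operatorname{Var}(\chi_0)-O(\eta^3)\le I(\theta_\sigma)\le I_d\le I_{\rm past}\le\mu\eta^2\operatorname{Var}(\chi_0)+O(\eta^3).\tag{8}$$

Moreover, $\operatorname{Var}(\chi_0)\ge\pi_0-\pi_0^2\ge1/5$. Both statements hold for every $\sigma\in\{-1,1\}^m$.

*(ii) A bound for a fixed orientation.* Let $\theta\in\Theta_d$ be arbitrary and put $U=\theta^TX$. Write $f_\sigma(u|\mathcal H)$ for the conditional density of $U$. Since $|\chi_0|\le1$,

$$\operatorname{Var}\{E(\chi_0|U)\}\le E|E(\chi_0|U)|=\int\big|E\{\chi_0f_\sigma(u|\mathcal H)\}\big|\,du.$$

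Given $\mathcal H$, replace the laws of $\zeta_{-1},\dots,\zeta_{-d}$ one at a time by their laws under $\sigma=0$. The variable $U$ contains an independent $N(0,1)$ summand. The $j$th replacement therefore changes its density in $L_1$ by at most

$$\frac\eta4\big\|\phi(\cdot-\theta_j/2)+\phi(\cdot+\theta_j/2)-2\phi\big\|_1\le\frac{\eta\theta_j^2}{16}\|\phi''\|_1\le\eta\theta_j^2.$$

Summing over $j$ gives $\|f_\sigma(\cdot|\mathcal H)-f_0(\cdot|\mathcal H)\|_1\le\eta$.

Let $G_b^\theta$ be the density of $U$ in the reference series, given that time 0 lies in an episode labelled $b$. It does not depend on $\sigma$, and

$$E\{\chi_0f_0(u|\mathcal H)\}=\frac{\pi_0}m\sum_b\sigma_bG_b^\theta(u).$$

Lemma 7 now yields

$$I(\theta)\le\frac{\mu\eta^2}m\int\Big|\sum_b\sigma_bG_b^\theta(u)\Big|\,du+O(\eta^3).\tag{9}$$

Each $G_b^\theta$ is a mixture of translates of $\phi$, so $G_b^\theta\le1$. Put $\bar G=m^{-1}\sum_bG_b^\theta$. By Lemmas 4 and 5, $\int u^2\bar G\le2\Lambda_0/\pi_0\le6\Lambda_0$. The Cauchy-Schwarz inequality with weight $1+u^2$ then gives, for every $\theta$,

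$$\frac1m\int\Big\{\sum_b(G_b^\theta)^2\Big\}^{1/2}\le m^{-1/2}\int\bar G^{1/2}\le\Big(\frac{7\pi\Lambda_0}m\Big)^{1/2}\le5\eta.\tag{10}$$

*(iii) Every estimator fails.* Draw $\sigma$ uniformly from $\{-1,1\}^m$. Let $\mathcal B$ be the set of labels of the episodes that meet $[1,n]$. Then

$$|\mathcal B|\le n/T+2\le6\eta m.$$

Condition on $\mathcal H$, on all $(e_t,V_t,\xi_t)$, on the estimator's randomisation, and on $(\sigma_b)_{b\in\mathcal B}$. This fixes the sample and $\hat\theta$, while the other $\sigma_b$ remain independent fair signs.

Split the sum in (9) according to whether $b\in\mathcal B$. Bound the first part by the triangle inequality. Bound the second by its conditional standard deviation and (10). We obtain

$$E\,\frac1m\int\Big|\sum_b\sigma_bG_b^{\hat\theta}\Big|\le6\eta+5\eta.$$

By (9), the average of $E\,I(\hat\theta)$ over $\sigma$ is $O(\eta^3)$. The same bound therefore holds for some $\sigma$. Together with (8), this proves (2) for large $L$, with $\kappa_\gamma=\mu\eta^2/10$.

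*(iv) Choice of the code.* Put $x=\log d_*$ and, given $q$,

$$r=\lfloor x/\log(Aqx)\rfloor-4.$$

For both choices of $q$ below, $r\to\infty$ and $r\le x$. Thus $Aq^4(Aqr)^r\le(Aqx)^{r+4}\le d_*$.

In case (a), take a prime $q\in[x^{3/\delta},2x^{3/\delta}]$ and use Example 1. Then

$$\log m\ge(r-1)\log(q/x)=\Big\{\frac{3-\delta}{3+\delta}+o(1)\Big\}x,\qquad\frac{3-\delta}{3+\delta}>1-\delta.$$

For large $d_*$ we get $m\ge Ad_*^{1-\delta}$ and $Aq^4\le\min(m,x^{13/\delta})$, so (7) holds.

In case (b), take $q=6$ and $\Lambda_\gamma=6^4A$, and use Example 2. Since $\log r\sim\log\log d_*$, (7) holds for large $d_*$ with $c=c_1/2$. ■

**Proof of Theorem 2.** We use $\|1+|Y|\|_2\le3$ and the constant $J$ of Lemma 8. We first show that

$$I_d\le I_k+8\epsilon.\tag{11}$$

Only the case $d>k=K\ell$ needs proof. Fix $\theta\in\Theta_d$. Among its first $K$ blocks of $\ell$ coordinates, one has squared norm at most $1/K$. Write $\theta^TX=U_1+U_2+U_3$, where $U_2$ comes from that block, $U_1$ from more recent times and $U_3$ from earlier times.

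By (A2), $U_3$ is independent of $(Y,U_1)$. Hence

$$I(Y;U_1+U_3)\le I(Y;U_1,U_3)=I(Y;U_1)\le I_k.$$

By Lemma 4, $\|U_2\|_2\le(2\Lambda/K)^{1/2}\le\sqrt2\,\epsilon^2$. With $g$ from Lemma 8(ii), Lemma 8(i) gives

$$J+I(\theta)-3\epsilon\le Eg(Y,\theta^TX)\le Eg(Y,U_1+U_3)+5\epsilon\le J+I_k+5\epsilon.$$

This proves (11).

Now consider $\theta\in\Theta_k$. Moving it to the nearest point of $\Theta'$ changes $Eg(Y,\theta^TX)$ by at most $5\epsilon$, again by Lemma 4. The pair $(Y,\theta^TX)$ lies outside $[-\rho,\rho]^2$ with probability at most $4\epsilon^2$. Moving $g$ to the nearest point of $\mathcal G'$ therefore costs at most $\epsilon+2\cdot3\cdot2\epsilon=13\epsilon$. With (11) and Lemma 8(ii),

$$\max_{\Theta'\times\mathcal G'}Eg(Y,\theta^TX)\ge J+I_d-29\epsilon.\tag{12}$$

A volume bound gives $\log|\Theta'|\le k\log(3\Lambda^{1/2}\epsilon^{-2})$. Functions on the unit square with supremum norm and Lipschitz constant at most $a$ have $\epsilon$-entropy at most $C(a/\epsilon)^2$ (van der Vaart and Wellner 1996, Theorem 2.7.1). After rescaling, this applies to $\mathcal G$ with $a=C\rho^2/\epsilon$. Thus

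$$\log(2|\Theta'||\mathcal G'|)\le C'_\epsilon\Lambda^2d_*.$$

The $n'=\lfloor n/(k+\ell+1)\rfloor$ windows in (1) are i.i.d. Each summand is bounded in modulus by $2+|\xi_t|$, and so is sub-Gaussian with an absolute constant. The expected largest deviation of the sample averages from their means is therefore at most $C(C'_\epsilon\Lambda^2d_*/n')^{1/2}$.

Since $k+\ell+1\le4\Lambda\epsilon^{-4}\ell$, this is at most $\epsilon/2$ when $C_\epsilon$ is large. The result follows from (12) and Lemma 8(i). ■

**Proof of Theorem 3.** Let $s$ be as in Lemma 4. For $|j|\le\ell$, the autocovariance at lag $j$ enters $E(2\Pi_{2\ell}-\Pi_\ell)$ with weight

$$2\{1-|j|/(2\ell)\}-(1-|j|/\ell)=1.$$

All other autocovariances vanish, so $E\hat s=s$.

The $n'=\lfloor n/(3\ell)\rfloor$ terms of $\hat s(\lambda)$ are i.i.d. By (A1) and (A3), they are sub-exponential with scale $C\Lambda$. Also, $\hat s-s$ is a trigonometric polynomial of degree at most $2\ell$. Its derivative is at most $2\ell$ times its supremum norm $\omega$, so $\omega$ is at most twice its largest modulus on $13\ell$ equally spaced points. Bernstein's exponential inequality and a union bound give

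$$E\omega\le C\Lambda\Big\{\Big(\frac{\log2\ell}{n'}\Big)^{1/2}+\frac{\log2\ell}{n'}\Big\}.$$

Since $s\ge1$, each of $s$ and $\max(\hat s,1)$ is at most $1+\omega$ times the other. Moreover,

$$R(\beta)=\frac1{2\pi}\int_0^{2\pi}\Big|1-\sum_j\beta_je^{\mathrm ij\lambda}\Big|^2s(\lambda)\,d\lambda.$$

Hence $R(\tilde\beta)\le(1+\omega)^2\min R$. The expected logarithm of the ratio is at most $2E\omega$, which is at most $\epsilon$ for the stated $n$. ■

## 6 Appendix B - Technical Lemmas

The first lemma gives the second-order consequences of the assumptions.

**Lemma 4** *Under (A1)-(A3), $EZ_0=0$, and $s(\lambda)=\sum_{|j|\le\ell}E(Z_0Z_j)e^{\mathrm ij\lambda}$ lies in $[1,1+\Lambda]$. In particular, $E(\beta^TX)^2\le2\Lambda\|\beta\|^2$ for all $\beta$.*

**Proof.** Jensen's inequality and (A3) give $E\Pi_j(\lambda)\le\Lambda$ for the signal. Since $j(ES_0)^2\le E\Pi_j(0)$ for all $j$, the mean is zero. By (A2), $E\Pi_j(\lambda)\to s(\lambda)-1$, which gives the bounds on $s$. The last claim follows from the spectral representation of the variance. ■

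The next three lemmas concern the construction of Section 4.

**Lemma 5** *For $\sigma\in\{-1,1\}^m$ and for $\sigma=0$, the series (6) belongs to $\mathcal P(\ell,2000W)$.*

**Proof.** Clearly $|S_t|\le1$. The variable $S_t$ is a fixed function of the i.i.d. variables attached to the integers in $(t-T,t+T)$. The signal is therefore stationary, and (A2) holds because $2T\le\ell$.

Write $\hat P_i(\lambda)$ and $\hat Q_i(\lambda)$ for the exponential sums of $P_i$ and $Q_i$. The parallelogram law and induction give

$$|\hat P_i(\lambda)|^2+|\hat Q_i(\lambda)|^2=2^{i+1}.\tag{13}$$

On a dyadic interval of length $2^i\le N$, each of $P$ and $Q$ equals $\pm P_i$ or $\pm Q_i$. An interval of length $h\le N$ is a disjoint union of dyadic intervals, at most two of each length. By (13), the exponential sum of $P$ or $Q$ over it has modulus at most

$$2\sum_{2^i\le h}2^{(i+1)/2}\le10\sqrt h.$$

An interval of length $h\le LWN$ splits into at most $LW$ such intervals, so the Cauchy-Schwarz inequality gives the bound $10(LWh)^{1/2}$. Consequently, on any interval of length $h\le H$, the exponential sum of $w_b$ has modulus at most $20(LWh)^{1/2}$.

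Condition on the marks, the labels and the $V_t$. Then $\sum_{t=1}^jS_te^{\mathrm it\lambda}$ is a linear combination of independent fair signs, one for each segment and one for each $t$. The squared moduli of its coefficients sum to at most

$$400\eta^4LWj+j/4\le500Wj.$$

A real combination $\Sigma$ of fair signs, with squared coefficients summing to at most $v$, satisfies $Ee^{a\Sigma}\le e^{a^2v/2}$. Averaging over $a\sim N(0,1/(2v))$ gives $E\exp\{\Sigma^2/(4v)\}\le\sqrt2$. For complex coefficients the same bound holds for $|\Sigma|^2$, by convexity applied to the real and imaginary parts. This proves (A3). ■

**Lemma 6** *For every $\sigma\in\{-1,1\}^m$ there are $\Delta\ge L$ and $\theta_\sigma\in\Theta_d$, supported on the first $D$ coordinates, such that*

$$\eta^2\sum_{i=1}^D\theta_{\sigma,i}\,w_b(-i-\tau)=\Delta F_{\sigma,b}(x)$$

*for all $b$ and all $\tau=Lx+j$ with $0\le j\le L-2$.*

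**Proof.** We first find real functions $h_0,\dots,h_{L-1}$ on $\mathbb Z_N$ with

$$\sum_{z\in\mathbb Z_N}\{h_j(x+z)P(z)+h_{j+1}(x+z)Q(z)\}=\bar c_\sigma(x),\qquad x\in\mathbb Z_N,\quad0\le j\le L-2.\tag{14}$$

Take unnormalised discrete Fourier transforms, and write $\hat c$ for that of $\bar c_\sigma$. At each frequency, (14) becomes

$$\overline{\hat P}\,\hat h_j+\overline{\hat Q}\,\hat h_{j+1}=\hat c.$$

By (13), $\max(|\hat P|,|\hat Q|)\ge\sqrt N$. If $|\hat P|\ge|\hat Q|$, set $\hat h_{L-1}=0$ and solve downwards in $j$. Otherwise set $\hat h_0=0$ and solve upwards. Each step increases the modulus by at most $|\hat c|/\sqrt N$, so $|\hat h_j|\le L|\hat c|/\sqrt N$.

Invert the transforms and take real parts, which preserves (14). Parseval's identity gives

$$\sum_xh_j(x)^2\le\frac{L^2}N\sum_x\bar c_\sigma(x)^2\le4L^2q^2.$$

Define a sequence $h$ of period $LN$ by $h(Lx+j)=h_j(x)$ for $0\le j<L$. Put

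$$\nu^2=\sum_{i=1}^Dh(-i)^2,\qquad\theta_{\sigma,i}=h(-i)/\nu\quad(1\le i\le D).$$

The sum covers $W$ periods, so $0<\nu^2\le4WL^3q^2$.

Let $\tau=Lx+j$ with $j\le L-2$. By (14) at the points $x+o_{b,s}$, the sum of $h(t)w_b(t-\tau)$ over one period is $F_{\sigma,b}(x)/q$. The claimed identity therefore holds with

$$\Delta=\frac{\eta^2W}{q\nu}\ge\frac{\sqrt W}{2L^{7/2}q^2}=L.\qquad■$$

**Lemma 7** *There is an absolute constant $\mu>0$ such that, for the series (6) and every sub-sigma-field $\mathcal F$ of the one generated by $\{Z_t\}_{t<0}$,*

$$I(Y;\mathcal F)=\mu\eta^2\operatorname{Var}\{E(\chi_0|\mathcal F)\}+O(\eta^3).$$

*The constant in the remainder is absolute.*

**Proof.** Put

$$\phi_1(y)=\frac{\phi(y-\frac12)+\phi(y+\frac12)}2,\qquad f_*=\frac{\phi_1+\phi}2,\qquad\psi=\frac{\phi_1-\phi}{\phi_1+\phi}.$$

Given $\mathcal H$ and the past, $Y-\eta^2B_0$ has density $f_*(1+\eta\chi_0\psi)$. The shift by $\eta^2B_0$ changes this density at $y$ by at most

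$$\eta^2\sup_{|a|\le1}|\phi'(y-a)|\le2\eta^2e^{2|y|}f_*(y).$$

So the density of $Y$ given $\mathcal F$ has the form $f_*(1+a_{\mathcal F})$, where

$$|a_{\mathcal F}(y)-\eta E(\chi_0|\mathcal F)\psi(y)|\le2\eta^2e^{2|y|},\qquad\int a_{\mathcal F}f_*=0.$$

For $a\ge-1$ we have $|(1+a)\log(1+a)-a-a^2/2|\le|a|^3$. The K-L divergence of this conditional density from $f_*$ is therefore

$$\mu\eta^2\{E(\chi_0|\mathcal F)\}^2+O(\eta^3),\qquad\mu=\tfrac12\int\psi^2f_*.$$

The mutual information is the expectation of this divergence, minus its value for the trivial sigma-field. ■

The last lemma relates the sieve to the criterion. Put $J=E\log\{f_Y(Y)/\phi(Y)\}$.

**Lemma 8** *Let (A1) hold.*

*(i) If $U$ is a real function of $X$ and $g\in\mathcal G$, then $Eg(Y,U)\le J+I(Y;U)$.*

*(ii) For every $\theta\in\Theta_d$ there is $g\in\mathcal G$ with $Eg(Y,\theta^TX)\ge J+I(\theta)-3\epsilon$.*

**Proof.** Since $\xi_0$ is independent of $(S_0,U)$,

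$$g_0(y,u):=\log\frac{f_{Y|U}(y|u)}{\phi(y)}=\log E\big(e^{yS_0-S_0^2/2}\,\big|\,U=u\big).$$

This function is 1-Lipschitz in $y$ and bounded in modulus by $1+|y|$. Also $Eg_0(Y,U)=J+I(Y;U)$. For $g\in\mathcal G$ we have $E\exp\{g(Y,U)-g_0(Y,U)\}\le1$, so Jensen's inequality proves (i).

For (ii), take $U=\theta^TX$ and

$$g(y,u)=\frac1{2\epsilon}\int_{-\epsilon}^{\epsilon}g_0(y,u+a)\,da.$$

The bound and the two Lipschitz conditions in the definition of $\mathcal G$ follow from the properties of $g_0$. The integral condition follows from Jensen's inequality. Given $Y$ and the signal, $U$ is normal with variance one. Hence

$$|Eg_0(Y,U+a)-Eg_0(Y,U)|\le E(1+|Y|)\,\|\phi(\cdot-a)-\phi\|_1\le3|a|.$$

Averaging over $a\in[-\epsilon,\epsilon]$ proves (ii). ■
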